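# Sharp comparison of finite size corrections for sums and extremes near symmetric Lévy laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums and maxima of independent, identically distributed variables obey renormalization group flows of the same form, with matching eigenfunctions. We determine how much the first flow says about the second, for the symmetric Lévy fixed points of index $0<\alpha<2$, using the uniform distance with optimal shift and scale. An inequality valid for every parent distribution bounds the distance of the maximum of $N$ variables from the Fréchet law in terms of the distance $\varepsilon$ of the sum of $M\le N$ variables from the Lévy law. For $\varepsilon\ge e^{-M}$ it is optimal up to a constant factor, apart from a $1/N$ term at one index $\alpha_*\approx0.87$. At equal sizes the dependence on $\varepsilon$ is only logarithmic. For a fixed parent, a correction $O(N^{-\sigma})$ for sums implies a correction $O(N^{-\tau})$ for maxima, with $\tau=\min\{1,\sigma/(1+\alpha+\alpha\sigma)\}$. Whenever this exponent is below one, it is attained by a smooth symmetric parent. Finally, for $\alpha\ne1,\alpha_*$, we find all pairs of finite size exponents of symmetric parents. For these indices the two exponents never both exceed one.

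## I. Introduction

The sum and the maximum of a heavy tailed sample are closely related. For a symmetric parent distribution and $0<\alpha<2$, the rescaled sum converges to the Lévy law of index $\alpha$ exactly when the rescaled maximum converges to the Fréchet law of the same index. Both properties amount to regular variation of the tail [1–3]. This equivalence concerns infinite samples, and it does not say whether a good Lévy fit for a finite sum implies a good Fréchet fit for the maximum.

Finite size corrections have been studied extensively in each problem, for maxima in [4–7] and for sums in [8–11]. The closest results to ours are those of de Haan and Resnick [6] and of de Haan and Peng [10], who obtain the respective rates from second order regular variation of the tail. Joint limit laws are treated in [12]. To our knowledge, no sharp relation between the two rates has been given without a second order assumption.

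In the renormalization group (RG) description, finite size corrections are eigenfunctions about a fixed point [13]. Bertin and Györgyi [14] wrote the RG for extremes as a continuous flow and showed that the characteristic function of a symmetric sum follows a flow of the same form. The fixed points and eigenfunctions correspond under a change of variable, and they proposed this analogy as a route to finite size effects for sums. Related RG treatments appear in [15,16]. A slowly decaying power correction to the tail does indeed give the same finite size exponent in both flows.

Here we ask how far the analogy can be made quantitative when both flows start from the same parent. We first find, up to constants, the largest possible error for the maximum of $N$ variables, given an error $\varepsilon\ge e^{-M}$ for the sum of $M\le N$ variables. Only a $1/N$ term at a single index $\alpha_*$ is left undecided. For $M=N$ the answer is of order $[\ln(e+1/\varepsilon)]^{-1/\alpha}$, plus that term.

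For a fixed parent, an exponent $\sigma$ for sums guarantees the exponent $\min\{1,\sigma/(1+\alpha+\alpha\sigma)\}$ for maxima. Below one this cannot be improved, so the equality suggested by the eigenfunctions fails. The reason is that a narrow ripple in the tail is met by the two flows at different sample sizes. For $\alpha\neq1,\alpha_*$ we go on to list all pairs of exponents of symmetric parents.

The tools are classical. We use a Wiener–Lévy expansion and Beurling's one-sided approximations of the step function [17]. Combining smoothing with monotonicity, and testing sharpness on oscillating examples, are standard in Tauberian remainder theory [18]. The logarithmic loss resembles the one in Sapogov's stability estimate for Cramér's theorem [19].

Section II defines the distances and collects notation. The upper bound is derived in Sec. III, and Sec. IV constructs parents that attain it. Section V treats the exponents of a fixed parent, using two criteria proved in the Appendix.

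## II. The two renormalization flows of a parent distribution

### A. Distances from the fixed points

Fix $0<\alpha<2$. Let $F$ be the integrated distribution of the parent and $\bar F=1-F$. The maximum of $N$ variables has distribution $F^N$, and their sum has distribution $F^{*N}$.

Let $G_p$ be the law with characteristic function $e^{-p|q|^\alpha}$ and density $g_p$, and write $G=G_1$, $g=g_1$. The Fréchet law is $\Lambda(x)=\exp(-c_1x^{-\alpha})$ for $x>0$, with $c_1$ given in (2.5). We set

$$
\begin{aligned}
D_N^{\rm sum}&=\inf_{a>0,\,b}\ \sup_x|F^{*N}(ax+b)-G(x)|,\\
D_N^{\max}&=\inf_{a>0,\,b}\ \sup_x|F^{N}(ax+b)-\Lambda(x)|.
\end{aligned}\tag{2.1}
$$

These distances do not depend on any standardization convention. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Up to the end of Sec. IV they depend only on $\alpha$, unless stated otherwise.

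### B. Norms and cutoffs

For a finite signed measure $\nu$, let $\hat\nu$ be its Fourier transform, $\|\nu\|_{\rm TV}$ its total variation, and $\|\nu\|=\sup_x|\nu((-\infty,x])|$. Integrable functions are regarded as densities of measures. We have

$$
\|\nu*\xi\|\le\|\nu\|\,\|\xi\|_{\rm TV},\qquad
\|\nu\|\le\frac1{2\pi}\int|\hat\nu(q)|\,\frac{dq}{|q|},\tag{2.2}
$$

where the second inequality is for $\nu$ of total mass zero.

Fix a smooth even function $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $k_K$ have transform $\chi(q/K)$, and put

$$
\|\nu\|_K=\|\nu*k_K\|.\tag{2.3}
$$

This measures $\nu$ at resolution $1/K$. The norm $\|k_K\|_{\rm TV}$ does not depend on $K$.

### C. The Lévy fixed point and its eigenperturbations

The density $g$ is smooth, and its standard expansion [20] gives

$$
\begin{gathered}
g(x)\asymp(1+|x|)^{-1-\alpha},\qquad |g'(x)|\le C(1+|x|)^{-2-\alpha},\\
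g(x)\sim\alpha c_1x^{-1-\alpha},\qquad
\bar G(x)=c_1x^{-\alpha}+c_2x^{-2\alpha}+O(x^{-3\alpha}),
\end{gathered}\tag{2.4}
$$

the last two as $x\to\infty$, with

$$
c_1=\frac{\Gamma(\alpha)}\pi\sin\frac{\pi\alpha}2,\qquad
c_2=-\frac{\Gamma(2\alpha)}{2\pi}\sin\pi\alpha.\tag{2.5}
$$

The coefficient of $x^{-2\alpha}$ in $-\ln G(x)$ is $d=c_2+c_1^2/2$. It vanishes exactly when

$$
\mathrm B(\alpha,\alpha)\tan(\pi\alpha/2)=2\pi,\tag{2.6}
$$

where $\mathrm B$ is the beta function. The left side is negative for $\alpha>1$, and at most $(2/\alpha)(2\alpha)=4$ for $\alpha\le1/2$. On $[1/2,1)$ it increases from $\pi$ to infinity, since its logarithmic derivative is at least $\pi-4\ln2$. Thus $d$ vanishes at a single index $\alpha_*\approx0.87$.

For $\beta>0$, let $u_\beta$ have transform $|q|^\beta\chi(q)$. Up to the cutoff and the standardization, these are the eigenperturbations of [14] written as densities. They are smooth and even, and have integral zero. The Fourier transform of a power gives, for every $n$,

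$$
u_\beta(x)=-\frac{\Gamma(1+\beta)}{\pi}\sin\frac{\pi\beta}2\;|x|^{-1-\beta}+O(|x|^{-n}),\qquad |x|\to\infty.\tag{2.7}
$$

By scaling,

$$
\|u_\beta\|_K=\|u_\beta\|\,K^\beta,\qquad K\le1/2.\tag{2.8}
$$

## III. From sums to extremes

### A. Inverting the RG step

We first show that the RG step for sums can be undone below a cutoff. There is $C_0\ge1$ such that, for every distribution $P$, integer $M\ge1$ and real $K\ge1$,

$$
\|P^{*M}-G\|\le\varepsilon\le e^{-C_0K^\alpha}
\quad\Longrightarrow\quad
M\|P-G_{1/M}\|_K\le e^{C_0K^\alpha}\varepsilon.\tag{3.1}
$$

Put $\nu=P^{*M}-G$, and let $\xi$ have transform $\exp[|q|^\alpha\chi(q/2K)]$. This is the convolution exponential of a rescaled $u_\alpha$, so $\|\xi\|_{\rm TV}\le e^{CK^\alpha}$. The measure $w=\nu*k_{2K}*\xi$ therefore satisfies $\|w\|\le e^{CK^\alpha}\varepsilon$.

We also need its total variation. Integration by parts bounds the density of $\nu*k_{2K}$ by $CK\varepsilon$. For $L\ge1$, both $P^{*M}$ and $G$ have mass at most $C(L^{-\alpha}+\varepsilon)$ outside $[-L,L]$. Since $k_{2K}$ decays rapidly, splitting the line at $\pm2L$ gives

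$$
\|\nu*k_{2K}\|_{\rm TV}\le C(KL\varepsilon+L^{-\alpha}+\varepsilon).
$$

With $L=\varepsilon^{-1/(1+\alpha)}$ we get $\|w\|_{\rm TV}\le e^{CK^\alpha}\varepsilon^{\alpha/(1+\alpha)}$. This is at most $1/2$ if $C_0$ is large.

On $|q|\le2K$ we have $\hat P^M=\hat G(1+\hat w)$, with $|\hat w|\le1/2$ and $\hat w(0)=0$. By continuity, $\hat P=\hat G_{1/M}(1+\hat w)^{1/M}$ there, with the principal root. Hence

$$
(P-G_{1/M})*k_K=k_K*G_{1/M}*\sum_{j\ge1}\binom{1/M}{j}w^{*j}.\tag{3.2}
$$

The binomial coefficients have modulus at most $1/M$, and $\|w^{*j}\|\le2^{1-j}\|w\|$. This proves (3.1), after enlarging $C_0$.

### B. Removing the cutoff

The positivity of $P$ lets us pass to pointwise estimates. We show that, for every distribution $P$ and all $p,K>0$,

$$
\|P-G_p\|\le C\big(\|P-G_p\|_K+K^{-1}p^{-1/\alpha}\big),\tag{3.3}
$$

and that for $x\ge6\pi/K$,

$$
|\bar P(x)-\bar G_p(x)|\le C\big(\|P-G_p\|_K+pK^{-1}x^{-1-\alpha}\big).\tag{3.4}
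$$

The first is a smoothing inequality of Esseen's type. In the second the factor $p$ is essential, because we shall take $p=1/M$.

Let $E(y)=(\sin\pi y/\pi y)^2$. There is a real entire function $V$ of exponential type $2\pi$, with integrable derivative, such that $|V(y)-\operatorname{sgn}y|\le E(y)$ on the real line [17]. The functions $B_\pm=(1+V\pm E)/2$ enclose the indicator of $(0,\infty)$ and differ by $E$. Their cubes also enclose it. Moreover, $B_+^3-B_-^3$ is at most $12E$ everywhere, and at most $E^3$ on the negative axis.

For $0<L\le K/6\pi$ put $H_\pm(y)=B_\pm^3(L(y-x))$. The derivatives $H_\pm'$ have $L^1$ norm at most $C$ and spectrum in $[-K,K]$. Thus $H_\pm*k_K=H_\pm$, and integration by parts bounds $|\int H_\pm\,d(P-G_p)|$ by $C\|P-G_p\|_K$. It follows that

$$
|\bar P(x)-\bar G_p(x)|\le C\|P-G_p\|_K+\int(H_+-H_-)\,dG_p.\tag{3.5}
$$

The last integral is at most $12L^{-1}\sup g_p$. With $L=K/6\pi$ this gives (3.3).

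For (3.4), choose $L\in[K/12\pi,K/6\pi]$ so that $Lx$ is a positive integer. The region $y>x/2$ contributes at most $CpL^{-1}x^{-1-\alpha}$ to the integral, since $g_p(y)\le Cp|y|^{-1-\alpha}$. By the choice of $L$, the region $y\le x/2$ contributes at most

$$
\frac{C}{(Lx)^6}\int\sin^2(\pi Ly)\,dG_p(y)
=\frac{C}{(Lx)^6}\,\frac{1-e^{-p(2\pi L)^\alpha}}2
\le CpL^{-1}x^{-1-\alpha}.
$$

This proves (3.4).

### C. The distribution of the maximum

Let $M\le N$, $r=N/M$, and suppose $D_M^{\rm sum}<\varepsilon$. Then some affine image $P$ of the parent satisfies $\|P^{*M}-G\|\le\varepsilon$. For $K\ge1$ put

$$
\zeta=r\varepsilon e^{C_0K^\alpha},\qquad \eta=r^{-1/\alpha}/K.
$$

We claim that

$$
D_N^{\max}\le C(\zeta+\eta+1/N).\tag{3.6}
$$

We may assume $\zeta\le1$, so that (3.1) applies. Together with (3.4) and (2.4), it gives

$$
N\bar P(r^{1/\alpha}y)=c_1y^{-\alpha}\Big[1+O\Big(\frac\eta y+\frac1{Ny^\alpha}\Big)\Big]+O(\zeta)\tag{3.7}
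$$

for $y\ge y_0=C_1(\eta+N^{-1/\alpha})$. We take $C_1\ge6\pi$ so large that the bracket is at least $1/2$. Since $|P^N-e^{-N\bar P}|\le1/N$, for $y\ge y_0$ we obtain

$$
|P^N(r^{1/\alpha}y)-\Lambda(y)|\le\frac1N+Ce^{-c_1y^{-\alpha}/2}\Big(\zeta+\frac{\eta}{y^{1+\alpha}}+\frac1{Ny^{2\alpha}}\Big).
$$

This is bounded by the right side of (3.6). The range $y<y_0$ follows by monotonicity, because $\Lambda(y_0)\le C\min\{y_0,y_0^\alpha\}\le C(\eta+1/N)$. By continuity in $\varepsilon$, the bound (3.6) holds whenever $D_M^{\rm sum}\le\varepsilon$.

It remains to choose the cutoff. Define

$$
z=\varepsilon r^{1+1/\alpha},\qquad \ell=\ln(e+1/z),\qquad
\omega=\min\big\{1,\ r\varepsilon+(r\ell)^{-1/\alpha}\big\},\tag{3.8}
$$

and take $K^\alpha=\max\{1,\ell/2C_0\}$. Then $\eta\le C(r\ell)^{-1/\alpha}$. If $K=1$, we have $\zeta\le Cr\varepsilon$. Otherwise $\ell>2$, so $z\le2e^{-\ell}$ and $\zeta=r^{-1/\alpha}ze^{\ell/2}\le C(r\ell)^{-1/\alpha}$. We conclude that, for every parent,

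$$
D_M^{\rm sum}\le\varepsilon\quad\Longrightarrow\quad D_N^{\max}\le C(\omega+1/N).\tag{3.9}
$$

## IV. Parents attaining the bound

### A. Distance from unimodal laws

To obtain lower bounds that survive the optimization in (2.1), we compare $F^N$ with all laws having a unimodal density. These include the whole fixed line of generalized extreme value distributions, with arbitrary shift and scale. Let $D_N^{\rm uni}\le D_N^{\max}$ be the uniform distance of $F^N$ from this class.

Take three consecutive intervals of equal length, with leftmost point $x$. Let $m_i$ and $\mu_i$ be their masses under $F$ and $F^N$. A unimodal law gives the middle interval at least the smaller of the two outer masses, so

$$
4D_N^{\rm uni}\ge\min\{\mu_1,\mu_3\}-\mu_2.\tag{4.1}
$$

Put $m=m_1+m_2+m_3$. Each $\mu_i$ lies between $Nm_iF^{N-1}(x)$ and $Nm_i[F^{N-1}(x)+Nm]$. Therefore

$$
4D_N^{\rm uni}\ge NF^{N-1}(x)\big(\min\{m_1,m_3\}-m_2\big)-N^2m^2.\tag{4.2}
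$$

### B. A ripple in the tail

Fix a nonzero, real, even Schwartz function $\phi$ whose transform is nonpositive and supported in $1\le|q|\le2$. Since $\phi''(0)>0$, we can fix $h>0$ with

$$
\kappa=\int_h^{3h}\phi-\int_{-h}^h\phi>0.
$$

For $X\ge1$ and $\lambda=KX\ge1$, define the ripple

$$
\rho_{X,K}(x)=X^{-1-\alpha}\big[\phi(K(x-X))+\phi(K(x+X))\big].\tag{4.3}
$$

It is even, has integral zero, and has spectrum in $K\le|q|\le2K$. The decay of $\phi$ gives

$$
|\rho_{X,K}(x)|\le C(X+|x|)^{-1-\alpha}\le Cg(x),\qquad
\|\rho_{X,K}\|_{\rm TV}\le CX^{-\alpha}/\lambda.\tag{4.4}
$$

The maximum detects a ripple when $N$ is of order $X^\alpha$. To be precise, let $N^{1/\alpha}\le X\le2N^{1/\alpha}$ and $\delta>0$. Suppose that the parent has an even density $f\le2g$ satisfying, on $|x-X|\le3h/K$,

$$
X^{1+\alpha}f(x)=\text{const}+\delta\,\phi(K(x-X))+e(x),\qquad |e(x)|\le\frac{\delta\kappa}{8h}.\tag{4.5}
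$$

Divide this interval into three equal parts. For $\lambda\ge6h$ we have

$$
\min\{m_1,m_3\}-m_2\ge\frac{\delta\kappa}{2\lambda X^\alpha},\qquad m\le\frac C{\lambda X^\alpha}.
$$

Also $F^{N-1}\ge c$ on the interval, because $\bar F\le\min\{1/2,C/N\}$ there. Thus (4.2) gives $4D_N^{\rm uni}\ge c\delta/\lambda-C/\lambda^2$, and

$$
D_N^{\rm uni}\ge c\delta/\lambda\qquad\text{for }\lambda\ge\lambda_0(\alpha,\delta).\tag{4.6}
$$

### C. The three terms of the bound

Assume now that $\varepsilon\ge e^{-M}$, which implies $\ell\le2M$. Each term in (3.9) is produced by a different parent.

#### 1. One ripple

Take $f=g+\delta\rho_{X,K}$ with $X=N^{1/\alpha}$ and $K=A(\ell/M)^{1/\alpha}$, where $A\ge1$. Then $\lambda=A(r\ell)^{1/\alpha}$. By (4.4), a sufficiently small $\delta$, independent of $A$, ensures that $g/2\le f\le2g$ and

$$
M|\hat F-\hat G|\le C\delta r^{-1-1/\alpha}\le1.
$$

On the spectrum of the ripple, $\hat G\le e^{-\ell/M}$. Using $\ell/M\le2$ and $e^{-\ell}\le z$, we find there

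$$
|\hat F^M-\hat G^M|\le C\delta r^{-1-1/\alpha}\Big(e^{-\ell/M}+\frac1M\Big)^{M-1}
\le C\delta r^{-1-1/\alpha}e^{-\ell}\le C\delta\varepsilon.
$$

Elsewhere the difference vanishes. By (2.2), we can fix $\delta$, depending only on $\alpha$, so that $D_M^{\rm sum}\le\varepsilon$.

By (2.4), the form (4.5) holds with $e=O(1/\lambda)$. Taking $A$ to be a large constant, we obtain $D_N^{\max}\ge c(r\ell)^{-1/\alpha}$ from (4.6).

#### 2. Rare outliers

Take $\delta=\min\{1,r\varepsilon\}/2N$ and

$$
f(x)=(1-\delta)g(x)+\tfrac12\delta\,[g(x-L)+g(x+L)].
$$

Then $\|F^{*M}-G_M\|\le M\delta\le\varepsilon$. Consider the intervals of length $L/2$ centered at $0$, $L/2$ and $L$. As $L\to\infty$, the limit of $\mu_1$ is at least $(1-\delta)^N\ge1/2$, while $\mu_2\to0$ and $\mu_3\to1-(1-\delta/2)^N\ge N\delta/4$. For large $L$, (4.1) gives $D_N^{\max}\ge c\min\{1,r\varepsilon\}$.

#### 3. The Lévy law itself

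Since $\omega\ge(2N)^{-1/\alpha}$, the term $1/N$ matters only for $\alpha<1$ and large $N$. Take $F=G$, for which $D_M^{\rm sum}=0$. In units of $(c_1N)^{1/\alpha}$, the quantile of $G^N$ at level $e^{-y}$ is

$$
y^{-1/\alpha}+\frac{d}{\alpha c_1^2N}\,y^{1-1/\alpha}+O(N^{-2}),
$$

locally uniformly in $y>0$. The quantiles of a Fréchet law of index $\alpha$ have the form $ay^{-1/\alpha}+b$. If that law is at a small distance $D$ from $G^N$, the two expressions differ by $O(D+N^{-2})$ on $[1,2]$. The functions $1$, $y^{-1/\alpha}$ and $y^{1-1/\alpha}$ are linearly independent there. Hence $D_N^{\max}\ge c/N$ for large $N$, provided that $d\ne0$.

### D. The worst case

Combining these examples with (3.9), we arrive at our first result.

**Result 1.** *Let $0<\alpha<2$, $1\le M\le N$ and $\varepsilon>0$. Let $\Omega$ be the supremum of $D_N^{\max}$ over all parents with $D_M^{\rm sum}\le\varepsilon$, and let $\omega$ be given by (3.8). Then $\Omega\le C(\omega+1/N)$. If $\varepsilon\ge e^{-M}$, then $\Omega\ge c\,\omega$. If in addition $\alpha\ne\alpha_*$, then*

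$$
\Omega\asymp\omega+1/N.\tag{4.7}
$$

*The constants depend only on $\alpha$, and the lower bounds are attained by symmetric parents with smooth positive densities.*

For $M=N$ we have $\omega\asymp[\ln(e+1/\varepsilon)]^{-1/\alpha}$. Thus, for $\varepsilon\ge e^{-N}$, an accuracy $\varepsilon$ for the sum guarantees only logarithmic accuracy for the maximum of the same sample.

## V. Finite size exponents of a fixed parent

The parents of Sec. IV depend on the sample size. We now follow a single parent along both flows and define its exponents in $[0,\infty]$ by

$$
\sigma=\sup\{s\ge0: D_N^{\rm sum}=O(N^{-s})\},\qquad
\tau=\sup\{t\ge0: D_N^{\max}=O(N^{-t})\}.\tag{5.1}
$$

They correspond to $-\gamma'$ in [14]. From here on, constants may also depend on the parent and on the exponents considered.

### A. Linear criteria for the two rates

The following criteria are proved in the Appendix. The first is essentially known [4,5], and the second is in the spirit of [8,9].

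*Maxima.* Let $t>0$. If

$$
F(x)=\Lambda(x-b)+O(x^{-\alpha(1+t)}),\qquad x\to\infty,\tag{5.2}
$$

then $D_N^{\max}=O(N^{-t})$. Conversely, if $\tau>t$, then (5.2) holds for some $b$, after the variable is multiplied by a positive constant.

*Sums.* Let $F$ be symmetric with $\bar F\sim\bar G$, and let $s>0$. If $D_N^{\rm sum}=O(N^{-s})$, then

$$
\|F-G\|_K=O(K^{\alpha(1+s)}),\qquad K\to0.\tag{5.3}
$$

The converse holds for $s\le1/\alpha$. It also holds for $s>1/\alpha$ if there is $t>s$ such that, for each $q_0>0$,

$$
1-|\hat F(q)|\ge c(q_0)\,|q|^{-1/(t-1/\alpha)},\qquad |q|\ge q_0.\tag{5.4}
$$

Every parent with a density satisfies (5.4).

As an illustration, take the eigenperturbation $f=g+\delta u_{\alpha(1+s)}$ with small $\delta>0$ and $0<s<\min\{1,2/\alpha-1\}$. By (2.7) and (2.8), the criteria give $\sigma=\tau=s$.

### B. A train of ripples

For general parents this equality has to be weakened. Put

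$$
\tau_*(s)=\frac{s}{1+\alpha+\alpha s},\qquad \tau_*(\infty)=\frac1\alpha.\tag{5.5}
$$

If $D_N^{\rm sum}=O(N^{-s})$, we apply (3.6) with $K=1$ and $M=\lceil N^{1-\alpha\tau_*(s)}\rceil$. Both $\zeta$ and $\eta$ are then $O(N^{-\tau_*(s)})$, so

$$
D_N^{\max}=O\big(N^{-\min\{1,\tau_*(s)\}}\big).\tag{5.6}
$$

To attain this rate, we place one ripple in every octave. For $\theta>0$ let

$$
v_\theta=\sum_{j\ge0}\rho_{X_j,K_j},\qquad X_j=2^j,\quad K_j=X_j^{\theta-1},\quad\lambda_j=X_j^\theta.\tag{5.7}
$$

For $x\ge0$, at most one $j$ has $|x-X_j|<X_j/4$. In all other terms, including the mirror terms of (4.3), the argument of $\phi$ has modulus at least $\lambda_j(1+x/X_j)/9$. Using $|\phi(y)|\le C|y|^{-2-\alpha}$, we bound their sum by

$$
C(1+x)^{-1-\alpha}\sum_j\lambda_j^{-2-\alpha}\frac{X_j}{X_j+x},\tag{5.8}
$$

which is $o(x^{-1-\alpha})$ at infinity. In particular $|v_\theta|\le Cg$. Rapid decay also gives locally uniform convergence of all derivatives, so $v_\theta$ is smooth.

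The primitive of $\phi$ vanishing at infinity is again a Schwartz function, and $X_j^{-1-\alpha}/K_j=X_j^{-\alpha-\theta}$. The same splitting, with decay of order $\alpha+\theta$, gives

$$
\int_x^\infty v_\theta=O(x^{-\alpha-\theta}).\tag{5.9}
$$

Only ripples with $K_j\le2K$ survive convolution with $k_K$. Summing their total variations from (4.4), we get

$$
\|v_\theta\|_K\le CK^{(\alpha+\theta)/(1-\theta)}\quad(\theta<1),\qquad
\|v_\theta\|_K=0\quad(\theta\ge1,\ K<\tfrac12).\tag{5.10}
$$

The exponent in (5.10) increases with $\theta$, and equals $\alpha(1+s)$ at $\theta=\alpha\tau_*(s)$.

Now let $f=f_0+\delta v_\theta\le2g$ be an even probability density, with $\delta>0$ and $f_0\sim g$ at infinity. By (5.8), the form (4.5) holds at $X_j$ with $e\to0$ as $j\to\infty$. Choosing $X_j$ between $N^{1/\alpha}$ and $2N^{1/\alpha}$, we obtain from (4.6)

$$
D_N^{\max}\ge D_N^{\rm uni}\ge cN^{-\theta/\alpha}\qquad\text{for all large }N.\tag{5.11}
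$$

Finally, take $f_0=g$, $\theta=\alpha\tau_*(s)$ and $\delta$ small. By (5.9), (5.10) and the criterion for sums, $D_N^{\rm sum}=O(N^{-s})$. We have proved the following.

**Result 2.** *Let $0<\alpha<2$ and $s>0$. Every parent with $D_N^{\rm sum}=O(N^{-s})$ satisfies (5.6). There is a symmetric parent with a smooth positive density such that $D_N^{\rm sum}=O(N^{-s})$ and $D_N^{\max}\ge cN^{-\tau_*(s)}$ for all large $N$.*

The lower bound holds for $D_N^{\rm uni}$ as well. It therefore persists if the index of the approximating extreme value law is adjusted with $N$.

### C. When the maxima converge faster

For the rest of this section the parent is symmetric and $\alpha\ne1,\alpha_*$. Define

$$
\mathcal E=\{1\}\quad(\alpha<1),\qquad
\mathcal E=\{2/\alpha-1,\ 1/\alpha,\ 1\}\quad(\alpha>1).\tag{5.12}
$$

We show that $\tau>\min\{1,\sigma\}$ is possible only if $\sigma\in\mathcal E$.

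#### 1. Expansion about the Lévy law

Let $0<t<\min\{\tau,2,2/\alpha\}$ be such that $\beta=\alpha(1+t)$ is not an integer. Note that $\beta<4$. After rescaling, (5.2) and (2.4) give

$$
\bar F(x)-\bar G(x)=\alpha bc_1x^{-\alpha-1}-d\,x^{-2\alpha}+O(x^{-\beta}).
$$

Neither $\alpha+1$ nor $2\alpha$ is an even integer. By (2.7) we can therefore write, as measures,

$$
F-G=A_1u_2+A_2u_{\alpha+1}+A_3u_{2\alpha}+\nu.\tag{5.13}
$$

Here $A_3\ne0$, and $A_2=0$ exactly when $b=0$. The function $R(y)=\nu((-\infty,y])$ is odd almost everywhere and is $O((1+|y|)^{-\beta})$. If $\beta<2$ we take $A_1=0$. If $\beta>2$ we choose $A_1$ so that $\int yR\,dy=0$. This is possible because $u_2$ is a Schwartz function with second moment $-2$.

We claim that $\|\nu\|_K=O(K^\beta)$. The quantity to estimate is $\int R(y)k_K(x-y)\,dy$. For $\beta<1$ it suffices to split the integral at $|y|=1/K$. Otherwise put $n=\lfloor\beta\rfloor$. The moments of $R$ of order less than $n$ vanish, so we may subtract from $k_K(x-y)$ its Taylor polynomial in $y$ of degree $n-1$. The remainder is at most $CK\min\{|Ky|^n,|Ky|^{n-1}\}$, whose integral against $|y|^{-\beta}$ is $CK^\beta$.

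The three explicit terms in (5.13) correspond to the distinct exponents $2/\alpha-1$, $1/\alpha$ and $1$. Let $s_0$ be the smallest of these whose coefficient is nonzero. Since $A_3\ne0$, we have $s_0\in\mathcal E$. By (2.8),

$$
\|F-G\|_K\asymp K^{\alpha(1+s_0)}\quad(s_0<t),\qquad
\|F-G\|_K=O(K^{\alpha(1+t)})\quad(s_0\ge t).\tag{5.14}
$$

#### 2. Absence of lattice effects

The parent may be discrete, so we must verify (5.4) when $t>1/\alpha$. For $q\ge q_0$ put $X=Aq^{1/(\alpha t-1)}$, with $A$ large. The interval $(X,2X]$ has mass at least $cX^{-\alpha}$. Integrating the two terms of (5.2) by parts gives

$$
\Big|\int_{(X,2X]}e^{iqx}\,dF\Big|\le CX^{-\alpha}\Big(\frac1{qX}+X^{-\alpha t}+qX^{1-\alpha t}\Big).
$$

The bracket tends to zero as $A\to\infty$, uniformly in $q\ge q_0$. Hence $1-|\hat F(q)|\ge cX^{-\alpha}$, which is (5.4).

#### 3. Consequence for the exponents

The criterion for sums now applies in both directions for every $s<t$. By (5.14), either $s_0<t$ and $\sigma=s_0$, or $t\le s_0\le1$ and $\sigma\ge t$.

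If $\tau>\min\{1,\sigma\}$, we can choose $t>\min\{1,\sigma\}$, which excludes the second alternative. Thus $\sigma\in\mathcal E$ and $\tau>\sigma$.

### D. All pairs of exponents

Together with (5.6), this shows that the exponents of a symmetric parent satisfy either

$$
\min\{1,\tau_*(\sigma)\}\le\tau\le\min\{1,\sigma\},\tag{5.15}
$$

or

$$
\sigma\in\mathcal E,\qquad \sigma<\tau\le\infty.\tag{5.16}
$$

We now construct a parent for every such pair. The pair $(0,0)$ is realized by the Gaussian.

Let $(\sigma,\tau)\ne(0,0)$ satisfy (5.15), and suppose first that $\tau_*(\sigma)\le1$. Take

$$
f=g+\delta u_{\alpha(1+\sigma)}+\delta^2v_{\alpha\tau},\tag{5.17}
$$

omitting the middle term if $\sigma=\infty$. For small $\delta$, (2.8) and (5.10) give $\|F-G\|_K\asymp K^{\alpha(1+\sigma)}$, or zero for small $K$ if $\sigma=\infty$. So the exponent for sums is $\sigma$. By (2.4), (2.7) and (5.9), the expansion (5.2) holds with $b=0$ and $t=\tau$. The matching lower bound is (5.11), so the exponent for maxima is $\tau$.

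If $\tau_*(\sigma)>1$, we omit the ripples from (5.17). The exponent for sums is still $\sigma$, and the restrictions already proved force $\tau=1$.

For (5.16), we graft a Fréchet tail onto $G$. Define a symmetric $F_0$ by

$$
F_0(x)=G(x)+[1-\chi(x/L)]\,[\Lambda(x-b)-G(x)],\qquad x\ge0.\tag{5.18}
$$

As $L\to\infty$, the ratio of its density to $g$ tends uniformly to one. We take $b=1$ if the desired $\sigma$ is $1/\alpha$, and $b=0$ otherwise, and we use (5.13) with some $t>1$.

For $\alpha<1$ we automatically have $s_0=1$. For $\alpha>1$, the functions $u_{\alpha+1}$ and $u_{2\alpha}$ have second moment zero, so

$$
A_1=-2\int_0^\infty x\,(\bar F_0-\bar G)\,dx.
$$

This tends to zero as $L\to\infty$. By adding a small multiple of $u_2$, we can make $A_1$ nonzero if $\sigma=2/\alpha-1$, and zero otherwise. In all cases $s_0=\sigma$, and (5.2) holds for every $t$. This realizes $(\sigma,\infty)$.

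For finite $\tau>\sigma$ we add a small positive multiple of $v_{\alpha\tau}$. By (5.10) it is negligible in (5.14), while (5.9) and (5.11) make the exponent for maxima equal to $\tau$. This completes the classification.

**Result 3.** *Let $0<\alpha<2$ with $\alpha\ne1,\alpha_*$. A pair $(\sigma,\tau)\in[0,\infty]^2$ is the pair of exponents of a symmetric parent if and only if it satisfies (5.15) or (5.16). Every such pair is realized by a smooth positive density. In particular, $\sigma$ and $\tau$ never both exceed one.*

## VI. Conclusion and outlook

The RG flows for sums and maxima have matching eigenfunctions, but they measure a perturbation in different norms. The maximum responds to the pointwise size of the tail, as in (5.2), and the sum to its content at small wave numbers, as in (5.3). These agree on slowly decaying powers. A ripple at position $X$ with wave number $K$, however, affects sums of about $K^{-\alpha}$ variables and maxima of about $X^\alpha$ variables. Result 2 shows that, for corrections slower than $1/N$, such ripples produce the largest possible loss of exponent from sums to maxima.

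In the opposite direction, for symmetric parents and $\alpha\ne1,\alpha_*$, maxima can have the larger exponent only when $\sigma$ takes one of the values (5.12). These come from a second moment mismatch in the bulk, from an outward shift of both tails, and from the difference between the second terms of the Lévy and Fréchet tails.

Some cases remain open. The last of these differences vanishes at $\alpha_*$ and can be absorbed in a shift at $\alpha=1$, so a classification at these two indices needs further terms. We have not determined the worst case for $\varepsilon<e^{-M}$, nor treated skewed Lévy laws. Since our ripples destroy unimodality, it would also be of interest to find the sharp exponent for unimodal parents.

## Appendix: Derivation of the linear criteria

### 1. Maxima

Under (5.2),

$$
-N\ln F(b+N^{1/\alpha}y)=c_1y^{-\alpha}\big[1+O(N^{-t}y^{-\alpha t})\big]
$$

for $y\ge y_0=CN^{-1/\alpha}$. The argument following (3.7) gives $D_N^{\max}=O(N^{-t})$, since $\Lambda(y_0)$ is exponentially small.

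Conversely, choose $t'\in(t,\tau)$ with $t'\ne1/\alpha$. There are $a_n,b_n$ such that $F^{2^n}(x)$ is uniformly within $C2^{-nt'}$ of $\Lambda((x-b_n)/a_n)$. The square of this Fréchet law has parameters $2^{1/\alpha}a_n$ and $b_n$, and it is within $C2^{-nt'}$ of the next one. Comparing two quantiles gives

$$
a_{n+1}=2^{1/\alpha}a_n[1+O(2^{-nt'})],\qquad b_{n+1}-b_n=O(a_n2^{-nt'}).
$$

After a fixed rescaling, $a_n=2^{n/\alpha}[1+O(2^{-nt'})]$ and $b_n=b+O(a_n2^{-nt'})$, where $b=0$ if $t'<1/\alpha$. Hence

$$
F^{2^n}(x)=\Lambda^{2^n}(x-b)+O(2^{-nt'}).
$$

For $2^n\le x^\alpha\le2^{n+1}$ and large $n$, both sides are bounded away from zero. Taking logarithms gives (5.2).

### 2. Sums

Suppose that $D_N^{\rm sum}=O(N^{-s})$. Zero is a median of $F^{*N}$, so a shift achieving this rate is $O(N^{-s})$ times the scale and can be dropped. Thus $\|F^{*2^n}-G_{p_n}\|=O(2^{-ns})$ for some $p_n$.

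Taking convolution squares gives $p_{n+1}=2p_n[1+O(2^{-ns})]$, and $\bar F\sim\bar G$ implies $p_n/2^n\to1$. Hence $\|F^{*M}-G_M\|=O(M^{-s})$ for $M=2^n$. Rescaling and applying (3.1) with unit cutoff gives (5.3) at $K=M^{-1/\alpha}$. The other values of $K$ follow from $\|\nu\|_K\le C\|\nu\|_{K'}$ for $K'\ge2K$.

Conversely, assume (5.3). Put $\Delta_K=k_K-k_{K/2}$ and $\psi_K=k_{2K}-k_{K/4}$, so that $\Delta_K=\Delta_K*\psi_K$. Since $\psi_1$ is the derivative of a Schwartz function, $\|G_p*\psi_1\|_{\rm TV}\le1/4$ for some large $p$.

Let $n=\lceil pK^{-\alpha}\rceil$. As $K\to0$, the sum of $n$ variables multiplied by $K$ converges in law to $G_p$. Convolution with an integrable function turns this into convergence in total variation. So there is $K_0\le1$ such that

$$
\|F^{*n}*\psi_K\|_{\rm TV}\le\tfrac12,\qquad \|G_n*\psi_K\|_{\rm TV}\le\tfrac12\qquad(K\le K_0).
$$

In each term of

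$$
F^{*N}-G_N=(F-G)*\sum_{j=0}^{N-1}F^{*j}*G_{N-1-j}
$$

we can form at least $(N-1)/n-2$ blocks of $n$ equal factors. After convolution with $\Delta_K$, we attach a copy of $\psi_K$ to each block. This yields

$$
\|(F^{*N}-G_N)*\Delta_K\|\le CNK^{\alpha(1+s)}e^{-cNK^\alpha}.
$$

We sum over $K=2^{-i}K_0$, $i\ge0$. The remainder of the telescoping sum is at most $N\|F-G\|_K$, which tends to zero with $K$. Therefore $\|F^{*N}-G_N\|_{K_0}=O(N^{-s})$.

If $s\le1/\alpha$, (3.3) with $p=N$ and $K=K_0$ completes the proof. Otherwise put $T=N^{s-1/\alpha}$. By (5.4), both $|\hat F|^N$ and $\hat G^N$ are at most $\exp[-cN^{(t-s)/(t-1/\alpha)}]$ on $K_0\le|q|\le2T$. Then (2.2) gives $\|F^{*N}-G_N\|_T=O(N^{-s})$, and (3.3) with $K=T$ gives $D_N^{\rm sum}=O(N^{-s})$.
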